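# Convergence and divergence of alternating minimization for low-rank approximations in the Chebyshev norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank approximation in the Chebyshev norm controls the error in every entry of a matrix, and alternating minimization is a practical way to compute it. Morozov, Zheltkov and Osinsky showed that limit points of this method with Chebyshev factors possess a 2-way alternance of rank $r$, and left open whether the iterates converge. We prove, for every rank, that one such limit point forces the whole sequence to converge, with summable steps. The limiting residual has an alternance in every non-zero row and column. The convergence is geometric if each row and column has exactly $r+1$ extremal entries, and can otherwise be as slow as $1/t$. The assumption on the limit point cannot be removed: for rank 2, the method is well defined but diverges on a set of matrices and initial points of positive measure.

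## 1 Introduction

Low-rank matrices are a standard means of compressing data. When each entry has to be reproduced accurately, the natural measure of error is the Chebyshev norm $\|X\|_C=\max_{i,j}|x_{ij}|$. In this norm even matrices with slowly decaying singular values can have good low-rank approximations [6].

Given $A\in\mathbb R^{m\times n}$ with $\operatorname{rank}A>r\ge1$, we consider the problem
$$\|A-UV^T\|_C\to\min_{U\in\mathbb R^{m\times r},\,V\in\mathbb R^{n\times r}}.\tag{1}$$
The *alternating minimization method* [1, 2] optimizes the rows of $U$ for fixed $V$, then the rows of $V$ for fixed $U$, and repeats. The main theorem on this method [1, Section 6.2] describes its limit points with Chebyshev factors: the largest entries of the residual contain a *2-way alternance of rank $r$*. The theorem does not say that the limit point is unique, and it gives no information about rows and columns with smaller error. Convergence of the iterates is posed as an open question in [1, Section 6.1].

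We strengthen this theorem and answer the question. If a single limit point has Chebyshev factors, then both sequences of factors converge, and every non-zero row and column of the limiting residual equioscillates (Theorem 2). We give a condition for a geometric rate (Theorem 3) and show that some condition is needed (Theorem 4). Without the assumption on the limit point, convergence fails on a set of data of positive measure (Theorem 5).

Section 2 reviews earlier work, and Section 3 collects facts on best uniform approximation. Section 4 proves a descent lemma. The convergence theorems are stated in Section 5 and the examples in Section 6. Section 7 sums up, and the appendices contain the longer proofs.

## 2 Related work

Problem (1) is NP-hard already for $r=1$ [5]. For that rank, alternating minimization and the 2-way alternance go back to Daugavet [3]. Morozov, Smirnov and Zamarashkin [4] used them to compute optimal approximations. The method was extended to arbitrary rank in [2] and to tensors in [7], and the alternance of rank $r$ was introduced in [1]. The convergence statements in [1, 3, 4] concern the errors and subsequences of the iterates.

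We borrow two ideas. The first is strong uniqueness of best uniform approximation, due to Newman and Shapiro [8]. The second is to measure progress by a sum of sorted values with geometric weights. Hendrickx and Tsitsiklis [9] used such sums for consensus systems. Voráček and Werner [10] used them to prove convergence of coordinate descent for a maximum of affine functions, which is the result closest to ours in method. A related lexicographic descent is known for bottleneck games [11].

In [9, 10] one choice of weights serves along the whole trajectory. In the bilinear problem (1) the admissible weights depend on the minors of the current factors, and these may degenerate between visits to a neighbourhood of a limit point. We therefore prove convergence for one group of rows and columns at a time, with no assumption on the conditioning of the others.

## 3 Preliminaries

Rows of a matrix carry superscripts and columns carry subscripts. We write $a(J)$, $V(J)$ and $X(I,J)$ for a subvector, a selection of rows and a submatrix.

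**Definition 1.** A matrix $V\in\mathbb R^{n\times r}$, $n\ge r$, is *Chebyshev* if none of its $r\times r$ minors vanishes. A matrix of any size is *regular* if it has rank $r$ and none of its $r\times r$ minors vanishes.

Thus $UV^T$ is regular exactly when $U$ and $V$ are both Chebyshev. For a Chebyshev $V$, let $\kappa(V)$ be the ratio of the smallest to the largest modulus of its $r\times r$ minors.

An index $j$ is *extremal* for $g\in\mathbb R^n$ if $|g_j|=\|g\|_\infty$. An *alternance* of $g\ne0$ with respect to $V$ is a set $J$ of $r+1$ extremal indices for which there are numbers $\lambda_j$ with
$$\sum_{j\in J}\lambda_j\operatorname{sign}(g_j)\,v^j=0,\qquad \lambda_j>0,\qquad\sum_{j\in J}\lambda_j=1.\tag{2}$$
By Cramer's rule, this means that the numbers $g_j\det V(J\setminus\{j\})$ alternate in sign. Moreover, $\lambda_j$ is proportional to $|\det V(J\setminus\{j\})|$, so $\lambda_j\ge\kappa(V)/(r+1)$.

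**Theorem 1** (see [2] and [1, Theorems 1 and 6]). *Let $V$ be Chebyshev. The minimizer $\hat u$ of $\|a-Vu\|_\infty$ is unique and depends continuously on $(V,a)$. If $g=a-Vu\neq0$, then $u=\hat u$ if and only if $g$ has an alternance.*

The next two lemmas are classical. We include proofs because we need a locally uniform constant in the second.

**Lemma 1.** *If $g$ has an alternance with respect to a Chebyshev matrix, then every extremal index belongs to an alternance.*

*Proof.* Let $J$ satisfy (2), let $l\notin J$ be extremal, and put $b^j=\operatorname{sign}(g_j)v^j$. Write $b^l+\sum_{j\in J}\mu_jb^j=0$. Adding a multiple of (2), we can make $\min_j\mu_j=0$. The other $r$ coefficients are then positive, since any $r$ rows of $V$ are independent. ∎

**Lemma 2.** *Let $V$ be Chebyshev and $\gamma(V)=\kappa(V)^2/(r(r+1))$. For all $u$,*
$$\|a-Vu\|_\infty-\|a-V\hat u\|_\infty\ge\gamma(V)\,\|V(u-\hat u)\|_\infty .$$

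*Proof.* Denote the left-hand side by $D$, and put $g=a-V\hat u$ and $h=V(u-\hat u)$. If $g=0$, then $D=\|h\|_\infty$. Otherwise take an alternance $J$ of $g$. The numbers $b_j=-\operatorname{sign}(g_j)h_j$, $j\in J$, satisfy $b_j\le D$ and $\sum\lambda_jb_j=0$. Hence $|h_j|\le D/\lambda_j\le(r+1)D/\kappa(V)$ on $J$. Every row of $V$ is a combination of $r$ rows from $J$ with coefficients of modulus at most $1/\kappa(V)$. This gives $\|h\|_\infty\le D/\gamma(V)$. ∎

## 4 Descent lemma

Improving one row may increase some entries of the residual and leave its norm unchanged. The following function still registers the improvement. For a finite set $S$ and $g\in\mathbb R^S$, let $g_{[1]}\ge g_{[2]}\ge\dots$ be the moduli of the entries of $g$. Following [9, 10], put
$$\Phi_\theta(g)=\sum_{l=1}^{|S|}\theta^{\,l-1}g_{[l]}.$$

**Lemma 3.** *Let $0<\gamma\le1$ and $\theta=\gamma/3$. Suppose that $g,g'\in\mathbb R^S$ agree outside a non-empty set $L$ and $\|g-g'\|_\infty\le\delta$. Then $|\Phi_\theta(g)-\Phi_\theta(g')|\le2\delta$. If, in addition,*
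$$f(s)=\max_{p\in L}|g'_p+s(g_p-g'_p)|$$
*satisfies $f(s)\ge f(0)+\gamma\delta s$ on $[0,1]$, then $\Phi_\theta(g')\le\Phi_\theta(g)-\theta^{|S|}\delta$.*

*Proof.* Split $[0,1]$ into finitely many intervals on which the moduli of the entries of $g'+s(g-g')$ are affine and keep their order. Their slopes are at most $\delta$ in absolute value. Since $\sum_l\theta^{l-1}\le2$, the first claim follows.

Under the additional assumption, all slopes of the convex function $f$ are at least $\gamma\delta$. On one of the intervals, let $l$ be the first place in the order occupied by an index from $L$. The terms before it are constant, and the modulus at place $l$ is $f(s)$. Therefore the slope of $\Phi_\theta$ is at least
$$\theta^{l-1}\delta\Big(\gamma-\frac{\theta}{1-\theta}\Big)\ge\theta^{l-1}\delta\,\frac\gamma2\ge\theta^{|S|}\delta.$$
It remains to integrate over $[0,1]$. ∎

## 5 Alternating minimization method

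### 5.1 Method description

**Definition 2.** A *run* of the method from $V^{(0)}\in\mathbb R^{n\times r}$ is a pair of sequences $U^{(t)}$, $V^{(t)}$, $t\ge1$, such that row $i$ of $U^{(t)}$ minimizes $\|a^i-V^{(t-1)}u\|_\infty$ and row $j$ of $V^{(t)}$ minimizes $\|a_j-U^{(t)}v\|_\infty$, for all $i$ and $j$. The run is *correct* if all these matrices are Chebyshev.

If the fixed factor is Chebyshev, the new one is unique. As in [1], we then denote it by $\phi(A,V)$ or $\psi(A,U)$, respectively. Otherwise we allow any choice of minimizers. The successive approximations are
$$X_{2t-1}=U^{(t)}(V^{(t-1)})^T,\qquad X_{2t}=U^{(t)}(V^{(t)})^T.$$
The errors $\|A-X_k\|_C$ do not increase, so the sequence $X_k$ is bounded.

### 5.2 Convergence and total alternance

A *line* is a row or a column, regarded as a set of positions. Let $U,V$ be Chebyshev and $G=A-UV^T$. Alternances of rows of $G$ are taken with respect to $V$, and those of columns with respect to $U$.

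In these terms, a 2-way alternance of rank $r$ [1] is a non-empty set $\mathcal A$ of positions with $|g_{ij}|=\|G\|_C$ such that each of them lies in an alternance of its row and an alternance of its column, both contained in $\mathcal A$.

**Definition 3.** The triple $(A,U,V)$ has a *total alternance of rank $r$* if, in every non-zero line of $G$, each position that is extremal for that line belongs to an alternance of that line.

A total alternance yields a 2-way alternance in which $\mathcal A$ consists of all positions with $|g_{ij}|=\|G\|_C$.

**Theorem 2.** *Suppose that the sequence $X_k$ of a run has at least one regular limit point. Then*
$$\sum_{t\ge1}\Big(\|U^{(t+1)}-U^{(t)}\|_C+\|V^{(t+1)}-V^{(t)}\|_C\Big)<\infty .$$
*The limits $U_*=\lim U^{(t)}$ and $V_*=\lim V^{(t)}$ are Chebyshev and satisfy $U_*=\phi(A,V_*)$, $V_*=\psi(A,U_*)$. The triple $(A,U_*,V_*)$ has a total alternance of rank $r$.*

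Let us compare the assumptions with those of [1]. The theorem there takes a correct run and a Chebyshev limit point $\Xi$ of $V^{(t)}/\|V^{(t)}\|_C$. It asserts a 2-way alternance for $(A,\phi(A,\Xi),\Xi)$, a notion defined only when $\phi(A,\Xi)$ is Chebyshev too. In this situation $\phi(A,\Xi)\Xi^T$ is a regular limit point of $X_{2t+1}$ by Theorem 1, so Theorem 2 applies. Theorem 2 does not require correctness, bounded factors, or any property of the other limit points.

**Theorem 3.** *In the setting of Theorem 2, suppose that every line of $A-U_*V_*^T$ is non-zero and has exactly $r+1$ extremal positions. Then $\|U^{(t)}-U_*\|_C+\|V^{(t)}-V_*\|_C=O(q^t)$ for some $q\in(0,1)$.*

Both theorems are proved in Appendix A.

## 6 Examples

Throughout this section $m=n=5$ and $r=2$. Condition (2) now says that the origin is interior to the triangle with vertices $\operatorname{sign}(g_j)v^j$. This property survives small perturbations. Put
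$$w^1=(1,-1),\quad w^2=(-1,-1),\quad w^3=(0,1),$$
$$c^1=(-2,1),\quad c^2=(-2,-1),\quad c^3=(3,1).$$
Let $\mathsf U(u^1,u^2)$ have rows $u^1,u^2,w^1,w^2,w^3$, and let $\mathsf V(v^1,v^2)$ have rows $v^1,v^2,c^1,c^2,c^3$. We use the residuals
$$G_1=\begin{bmatrix}6&6&6&0&0\\6&6&0&6&0\\6&-6&7&7&7\\6&-6&7&7&7\\0&0&7&7&7\end{bmatrix},\qquad
G_2=\begin{bmatrix}6&6&5&6&0\\6&6&1&6&0\\6&0&7&7&7\\0&6&7&7&7\\0&0&7&7&7\end{bmatrix}.$$
Since
$$w^1+w^2+2w^3=0,\qquad c^1+5c^2+4c^3=0,\tag{3}$$
the last three rows and columns have the alternance $\{3,4,5\}$. In both examples the corner block $[w^i\cdot c^j+7]$ of the approximated matrix is non-singular, because each of the two triples is affinely independent. So that matrix has rank greater than 2.

### 6.1 Slow convergence

**Theorem 4.** *There is a correct run with a regular limit $U_*V_*^T$ such that $\|V^{(t)}-V_*\|_C=4/(t+t_0)$ for all $t$ and some $t_0>0$.*

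*Proof.* Put
$$U(\tau)=\mathsf U\Big(\frac{(1,3)}{1+\tau},\frac{(1,-3)}{1+\tau}\Big),\qquad V(\tau)=\mathsf V\big((1,1+\tau),(1,-1-\tau)\big),$$
and $A=U(0)V(0)^T+G_1$. These factors are Chebyshev for small $\tau\ge0$. The residual $A-U(\tau)V(\tau')^T$ has entries
$$g_{11}=g_{22}=6+\frac{4\tau-3\tau'}{1+\tau},\qquad g_{12}=g_{21}=6+\frac{3\tau'-2\tau}{1+\tau},$$
$$g_{13}=g_{24}=6+\frac{\tau}{1+\tau},\qquad g_{31}=g_{41}=-g_{32}=-g_{42}=6+\tau'.$$
The corner entries equal 7, and the remaining entries are $O(\tau+\tau')$.

Let $\tau>0$ be small. For $\tau'=\tau$, rows 1 and 2 have extremal sets $\{1,2,3\}$ and $\{1,2,4\}$. These are alternances, since at $\tau=0$ we have $v^1+3v^2+2c^1=3v^1+v^2+2c^2=0$. Hence $\phi(A,V(\tau))=U(\tau)$.

For $\tau'=4\tau/(4+\tau)$ we have $g_{11}=6+\tau'>g_{12}$. So columns 1 and 2 have extremal sets $\{1,3,4\}$ and $\{2,3,4\}$. These are alternances, since at $\tau=0$ we have $u^1+w^1+2w^2=u^2-2w^1-w^2=0$. Hence $\psi(A,U(\tau))=V(\tau')$.

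The run from $V(\tau_0)$ with small $\tau_0>0$ is therefore $V^{(t)}=V(\tau_t)$, where $1/\tau_t=1/\tau_0+t/4$. ∎

### 6.2 Divergence

Put
$$U_+=\mathsf U\big((10,6),(-10,8)\big),\qquad U_-=\mathsf U\big((10,5),(-10,3)\big),$$
$$\bar V=\mathsf V\big((1,0),(-1,0)\big),\qquad \bar A=U_+\bar V^T+G_2.$$
The matrices $U_\pm$ are Chebyshev. The only vanishing $2\times2$ minor of $\bar V$ is $\Delta=\det(v^1,v^2)$.

**Theorem 5.** *There is a non-empty open set $\mathcal O\subset\mathbb R^{5\times5}\times\mathbb R^{5\times2}$ such that, for almost every $(A,V^{(0)})\in\mathcal O$, the following hold.*

1. *The run is correct.*
2. *$V^{(t)}$ converges to a matrix with exactly one vanishing $2\times2$ minor.*
3. *$U^{(t)}$ has exactly two limit points, and both are Chebyshev.*
4. *The approximations $U^{(t)}(V^{(t)})^T$ do not converge.*

In this example $\Delta$ tends to zero while changing sign infinitely often, and its sign decides whether the next left factor is near $U_+$ or $U_-$. The proof is in Appendix B.

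By item 4, no renormalization of the factors restores convergence. In the run for $A^T$ started from $U^{(1)}$ the factors exchange roles. That run is correct and diverges, although all limit points $\Xi$ are Chebyshev. Thus Theorem 2 needs the Chebyshev property of both factors.

## 7 Conclusion

For every rank, alternating minimization in the Chebyshev norm either converges with summable steps to a pair with a total alternance, or has a vanishing $r\times r$ minor in every limit point of its approximations. In the first case the rate need not be geometric. In the second case the method can diverge, and for rank 2 it does so on a set of data of positive measure. These results describe the iterates and do not assert that their limit solves (1).

## Appendix A. Proof of Theorem 2 and Theorem 3

Step $k$ takes $X_k$ to $X_{k+1}$. It *updates* all rows if $k$ is even and all columns if $k$ is odd. For a line $\ell$, put $\rho_\ell(X)=\max_{p\in\ell}|a_p-x_p|$. An update of $\ell$ does not increase $\rho_\ell$.

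Let $\delta_k(\ell)=\max_{p\in\ell}|(X_{k+1}-X_k)_p|$ if step $k$ updates $\ell$, and $\delta_k(\ell)=0$ otherwise. Call $\ell$ *settled* if $\sum_k\delta_k(\ell)<\infty$. For a set $B$ of lines, let $\delta_k(B)=\sum_{\ell\in B}\delta_k(\ell)$, and let $X[B]$ be the submatrix on the rows and columns in $B$. Call $B$ *large* if it contains at least $r$ rows and at least $r$ columns.

Assume that $X_k$ has a regular limit point. In Lemmas 4–6 we fix a set $F$ of settled lines that is either empty or large and does not contain all lines. Our aim is to enlarge it.

Let $P$ be the union of the lines outside $F$, and let $e_k=\max_{p\in P}|(A-X_k)_p|$. An updated line either belongs to $F$ or is contained in $P$, so $e_{k+1}\le e_k+\delta_k(F)$. Hence $e_k$ converges to some $E\ge0$. For a limit point $Z$ of $X_k$, put
$$S(Z)=\{p\in P:|a_p-z_p|=E\},$$
and let $H(Z)$ be the set of lines outside $F$ that meet $S(Z)$. Both sets are non-empty. The row and the column of any position in $S(Z)$ belong to $F\cup H(Z)$.

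Call $Z$ *good* if $Z[B]$ is regular for some large $B\supset F\cup H(Z)$. The regular limit point is good. Call $Z$ *minimal* if it is good and has the smallest $|S(Z)|$ among good limit points.

A row of $Z$ is *optimal* if it is a best uniform approximation to the corresponding row of $A$ from the row space of $Z$. Optimal columns are defined likewise.

**Lemma 4.** *There is a minimal limit point $Z$ for which $F\cup H(Z)$ is large and all lines in $H(Z)$ are optimal.*

*Proof.* Take a minimal $Z$ and a set $B$ showing that it is good. Let $J$ be the set of columns in $B$. Choose a subsequence of indices of one parity along which $(X_k,X_{k+1},X_{k+2})\to(Z,Z',Z'')$. By symmetry we may assume that these steps $k$ update rows.

For every $b\in\mathbb R^m$, the vector $X_k^Tb$ competes in each row problem at step $k$. Therefore
$$\rho_i(Z')\le\|a^i-Z^Tb\|_\infty\quad\text{for all rows } i\text{ and all } b.\tag{4}$$
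The matrix obtained by stacking $X_k$ and $X_{k+1}$ has rank at most $r$, and $\operatorname{rank}Z=r$. So the rows of $Z'$ lie in the row space of $Z$.

Let $I$ consist of the rows in $F$ and the optimal rows in $H(Z)$. We claim that $Z$ and $Z'$ agree on these rows. For rows in $F$ this follows from $\delta_k(F)\to0$.

Let $i\in H(Z)$ be optimal. Its extremal positions lie in the columns $J$. Hence $z^i$ also minimizes $\|(a^i-h)(J)\|_\infty$ over the row space of $Z$: otherwise a small move towards a better $h$ would improve the whole row. Since $Z[B]$ is regular, restriction to $J$ is injective on the row space, and the minimizer is unique by Theorem 1. As $\rho_i(Z')\le E$, the claim follows.

By (4), $\rho_i(Z')<E$ for every row $i\notin I$. Thus $S(Z')\subset S(Z)$, and $S(Z')$ lies in the rows $I$.

Suppose that $|I|<r$. Then $F=\emptyset$, so $E=\|A-Z''\|_C$, and $E>0$ because $\operatorname{rank}A>r$. The rows $I$ of $Z'$ are independent, so vectors in the column space of $Z'$ take arbitrary values on $I$. Every column with error $E$ has all its extremal positions in $I$ and can therefore be improved. The column version of (4) gives $\|A-Z''\|_C<E$, a contradiction.

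Hence $|I|\ge r$, and the regular submatrix $Z'(I,J)=Z(I,J)$ shows that $Z'$ is good. By minimality, $S(Z')=S(Z)$. So $Z'$ is minimal, $H(Z')=H(Z)$, and $I$ is exactly the set of rows in $F\cup H(Z)$. We have shown that $F\cup H(Z)$ contains at least $r$ rows and that the rows in $H(Z)$ are optimal in $Z$. They remain optimal in $Z'$, since they are unchanged and the row space has not grown.

Now apply the same argument to the minimal point $Z'$, which is approached along column steps. It shows that $F\cup H(Z')$ contains at least $r$ columns and that the columns in $H(Z')$ are optimal in $Z'$. Thus $Z'$ is the required point. ∎

Fix $Z$ as in Lemma 4, and write $S=S(Z)$, $H=H(Z)$, $B=F\cup H$. Then $Z[B]$ is regular and contains all positions of $S$. Choose $E'<E$ with $|a_p-z_p|\le E'$ on $P\setminus S$, and define
$$\omega(X)=\max\Big\{\|(X-Z)[B]\|_C,\ \max_{p\in P\setminus S}|a_p-x_p|-E'\Big\}.$$
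The second term is omitted if $P=S$. The function $\omega$ is continuous and $\omega(Z)=0$. A line outside $B$ misses the block $[B]$ and lies in $P\setminus S$, so its update does not increase $\omega$. Consequently
$$\omega(X_{k+1})\le\omega(X_k)+\delta_k(B).\tag{5}$$

**Lemma 5.** *There is $\theta\in(0,1/3]$ with the following property. Put $\Phi(X)=\Phi_\theta((A-X)|_S)$ and $c=\theta^{|S|}$. For every $\alpha>0$ there is $\varepsilon>0$ such that $\omega(X_k)\le\varepsilon$ implies*
$$\delta_k(H)\le\alpha,\qquad \Phi(X_{k+1})\le\Phi(X_k)-c\,\delta_k(H)+2\delta_k(F).$$

*Proof.* Consider a row step and put $X=X_k$. Here $o(1)$ refers to $\omega(X)\to0$, uniformly in $k$. Let $J$ be the set of columns in $B$, and fix sets $I_0$ of $r$ rows and $J_0$ of $r$ columns in $B$.

For small $\omega(X)$ the block $X[B]$ is regular. So $X$ has rank $r$, and the competitors at step $k$ are exactly the vectors $h$ in its row space. They satisfy $h^T=h(J_0)^TX(I_0,J_0)^{-1}X(I_0)$. Since the sequence $X_k$ is bounded, there is $K\ge1$, independent of $k$, with
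$$\|h\|_\infty\le K\|h(J)\|_\infty .\tag{6}$$
The restrictions $h(J)$ form the range of the Chebyshev matrix $X(I_0,J)^T=Z(I_0,J)^T+o(1)$.

Take a row $i\in H$, and let $\hat x$ minimize $\|(a^i-h)(J)\|_\infty$ over the row space of $X$. As shown in the proof of Lemma 4, $z^i$ solves this restricted problem for $Z$. Theorem 1 gives $\hat x(J)=z^i(J)+o(1)=x^i(J)+o(1)$. By (6), $\hat x=x^i+o(1)$.

Let $L$ be the part of $S$ in row $i$. Along the segment from $\hat x$ to $x^i$, the residual has modulus $E+o(1)$ on $L$ and at most $E'+o(1)$ on the rest of the row. Its norm is therefore attained on $L$, within the columns $J$. In particular, the full and the restricted problems have the same minimum. Every solution of the full problem then solves the restricted one, so the updated row is $\hat x$. Thus $\delta_k(i)=o(1)$.

Lemma 2 for the restricted problem, together with (6), gives
$$f(s)\ge f(0)+\gamma\,\delta_k(i)\,s,\qquad \gamma=\frac{\gamma(Z(I_0,J)^T)}{2K},$$
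where $f(s)$ is the largest modulus on $L$ of $a^i-\hat x-s(x^i-\hat x)$.

The same holds for columns. Take the smaller of the two constants $\gamma$ and put $\theta=\gamma/3$. Now change the lines updated at step $k$ one at a time and apply Lemma 3. A line $\ell\in H$ lowers $\Phi$ by at least $c\delta_k(\ell)$. A line $\ell\in F$ raises it by at most $2\delta_k(\ell)$. The other lines miss $S$. ∎

**Lemma 6.** *All lines in $H$ are settled.*

*Proof.* Choose $\alpha>0$ so small that $2\alpha<E-E'$ and that $X[B]$ is regular whenever $\operatorname{rank}X\le r$ and $\omega(X)\le2\alpha$. Take $\varepsilon\le\alpha$ from Lemma 5.

Suppose that $\sum_k\delta_k(H)=\infty$. Let $k\to\infty$ along a subsequence with $X_k\to Z$ and $\omega(X_k)\le\varepsilon$. Let $k'>k$ be the first index with
$$\omega(X_k)+\sum_{k\le s<k'}\delta_s(B)>\varepsilon .$$
By (5), $\omega(X_s)\le\varepsilon$ for $k\le s<k'$, so Lemma 5 applies to all these steps. Both $\omega(X_k)$ and $\sum_{s\ge k}\delta_s(F)$ tend to zero. Hence
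$$\omega(X_{k'})\le\varepsilon+\alpha+o(1),\qquad\Phi(X_{k'})\le\Phi(Z)-c\varepsilon+o(1).$$

Let $Y$ be a limit point of the matrices $X_{k'}$. Then $\omega(Y)\le2\alpha$, so $S(Y)\subset S$ and $Y[B]$ is regular. Thus $Y$ is good, and minimality gives $S(Y)=S$. But then $\Phi(Y)=\Phi(Z)$, which contradicts $\Phi(Y)\le\Phi(Z)-c\varepsilon$. ∎

**Proof of Theorem 2.** By Lemmas 4 and 6, $F\cup H$ is a large set of settled lines that strictly contains $F$. Starting from $F=\emptyset$ and repeating, we find that all lines are settled. Hence $\sum_k\|X_{k+1}-X_k\|_C<\infty$, and $X_k$ converges to its regular limit point $X_*$.

For large $k$ the matrices $X_k$ have rank $r$ and bounded pseudoinverses $X_k^+$. If $X=UV^T$ has rank $r$, then $V^TX^+U$ is the identity. Therefore
$$U^{(t+1)}-U^{(t)}=(X_{2t+1}-X_{2t})\,X_{2t}^+\,U^{(t)}.\tag{7}$$
This gives $\|U^{(t+1)}\|_C\le(1+\epsilon_t)\|U^{(t)}\|_C$ with $\sum\epsilon_t<\infty$. So $U^{(t)}$ is bounded, and by (7) its increments are summable. The same argument applies to $V^{(t)}$.

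Since $U_*V_*^T=X_*$ is regular, both limits are Chebyshev. Continuity in Theorem 1 yields $U_*=\phi(A,V_*)$ and $V_*=\psi(A,U_*)$. Theorem 1 and Lemma 1 now give the total alternance. ∎

**Proof of Theorem 3.** Let $Q_\ell$ be the set of extremal positions of line $\ell$ in $A-X_*$. For large $k$, the extremal positions of $\ell$ in $A-X_k$ lie in $Q_\ell$, and the signs on $Q_\ell$ are the limiting ones. So after an update of $\ell$ its alternance is $Q_\ell$.

By (2), the update replaces all residual moduli on $Q_\ell$ by one weighted mean of their previous values. The weights are bounded below by a constant $\beta>0$. By Lemma 2, $\delta_k(\ell)$ is at most a constant times the oscillation (maximum minus minimum) of these previous values.

Join two lines if their sets $Q_\ell$ intersect. On a connected component $\Gamma$ the level $\rho_\ell(X_*)$ is constant. We show that $\delta_k(\Gamma)$ decays geometrically, by induction over the components in order of decreasing level.

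Let $Q=\bigcup_{\ell\in\Gamma}Q_\ell$. A line $\ell\in\Gamma$ meets $Q$ exactly in $Q_\ell$. Any other line that meets $Q$ has a strictly higher level. By the induction hypothesis, the vector $b_k$ of moduli of $A-X_k$ on $Q$ satisfies
$$b_{k+1}=M_kb_k+O(q_0^k),\qquad 0<q_0<1.$$
Here $M_k$ is stochastic. Its entries are at least $\beta$ on the diagonal and on $Q_\ell\times Q_\ell$ for each $\ell\in\Gamma$ updated at step $k$.

By connectivity, a product of $2|Q|$ consecutive matrices $M_k$ has all entries at least $\beta^{2|Q|}$. Such a product multiplies oscillation by at most $1-\beta^{2|Q|}$. So the oscillation of $b_k$ decays geometrically, and so does $\delta_k(\Gamma)$. This completes the induction. Identity (7) and its analogue for $V^{(t)}$ transfer the estimate to the factors. ∎

## Appendix B. Proof of Theorem 5

The first two rows of $\bar A-U_-\bar V^T$ are $(6,6,6,5,1)$ and $(6,6,6,1,5)$. Its other rows are those of $G_2$. For $\sigma=\pm1$, every line of $\bar A-U_\sigma\bar V^T$ therefore has exactly three extremal entries, all positive:

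| Line | Extremal triple |
|---|---|
| rows 1, 2 for $\sigma=+1$ | $\{1,2,4\}$ |
| rows 1, 2 for $\sigma=-1$ | $\{1,2,3\}$ |
| column 1 | $\{1,2,3\}$ |
| column 2 | $\{1,2,4\}$ |
| all other lines | $\{3,4,5\}$ |

In each case the three corresponding rows of the fixed factor are affinely independent. Requiring the three residuals to be equal is thus a non-singular $2\times2$ linear system. The row systems define a rational map $\phi_\sigma(A,V)$ near $(\bar A,\bar V)$, with $\phi_\sigma(\bar A,\bar V)=U_\sigma$. Following them by the column systems defines a rational map $T_\sigma(A,V)$, with $T_\sigma(\bar A,\bar V)=\bar V$.

**Lemma 7.** *Let $(A,V)$ be close to $(\bar A,\bar V)$, with $\sigma=\operatorname{sign}\Delta(V)\ne0$. Then $V$ and $\phi(A,V)=\phi_\sigma(A,V)$ are Chebyshev, and $\psi(A,\phi(A,V))=T_\sigma(A,V)$. After one such iteration, further iterations of this form do not change the last three rows of either factor.*

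*Proof.* The Chebyshev property follows by continuity, and the three equalized residuals in each line remain extremal. By Theorem 1, it suffices to check that the origin is inside the corresponding triangles.

For the last three rows and columns this follows from (3). For columns 1 and 2 it holds because $-w^1=(-1,1)$ and $-w^2=(1,1)$ lie strictly inside the cone spanned by the first two rows of $U_\sigma$. For rows 1 and 2, the determinants $\det(v^2,c)$ and $\det(c,v^1)$ are close to $1$ for $c$ near $c^2$, and close to $-1$ for $c$ near $c^1$. So for the triple selected by $\sigma$ they have the same sign as $\det(v^1,v^2)$, as required.

Let $A_0$ be the lower right $3\times3$ block of $A$, and let $W$ consist of the last three rows of $\phi_\sigma(A,V)$. Choose $\lambda$ with $\lambda^TW=0$ and $\lambda^T\mathbf 1=1$. The residual in this block has the form $b\mathbf 1^T$ after the row step and $\mathbf 1(b')^T$ after the column step. Multiplying both by $\lambda^T$ gives $(\lambda^Tb)\mathbf 1^T=\lambda^TA_0=(b')^T$. So all nine residuals are now equal, and the systems for these six lines stay satisfied. ∎

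Let $\pi$ denote the collection of $A$ and the last three rows of both factors. Let $\bar\pi$ and $\bar v$ be the values of $\pi$ and $v=(v^1,v^2)$ in Section 6.2. For fixed $\pi$, the systems for the first two rows and columns define maps $v\mapsto T^\pi_\sigma(v)$. They are smooth in $(\pi,v)$ near $(\bar\pi,\bar v)$.

**Lemma 8.** *For $\pi$ near $\bar\pi$ there is a point $v_\pi$, smooth in $\pi$, such that $v_{\bar\pi}=\bar v$, $\Delta(v_\pi)=0$ and $T^\pi_+(v_\pi)=T^\pi_-(v_\pi)=v_\pi$.*

*Proof.* Consider nine equations in the nine scalar unknowns $u^1,u^2,v^1,v^2,E$:
$$g_{11}=g_{12}=g_{21}=g_{22}=g_{14}=g_{24}=g_{31}=g_{42}=E,\qquad\Delta=0.$$
For $\pi=\bar\pi$ they are solved by the rows of $U_+$ and $\bar V$, with $E=6$. Denote the increments of $u^i$, $v^j$, $E$ by $(\alpha_i,\beta_i)$, $z^j$, $e$. The homogeneous linearized system is
$$\alpha_i+u^i\cdot z^1=-\alpha_i+u^i\cdot z^2=c^2\cdot(\alpha_i,\beta_i)=w^j\cdot z^j=-e\quad(i,j=1,2),$$
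together with the condition that $z^1+z^2=(s,0)$ for some $s$.

Adding the first two equations gives $10s=-2e$ for $i=1$ and $-10s=-2e$ for $i=2$. So $s=e=0$. Then $z^1=-z^2$ is orthogonal to $w^1$ and $w^2$, hence zero, and $\alpha_i=\beta_i=0$ follows. The implicit function theorem gives a solution for $\pi$ near $\bar\pi$. Its component $v_\pi$ is fixed by $T_+^\pi$.

The two vectors of $v_\pi$ are parallel. Move each $u^i$ orthogonally to them until $g_{i3}=E$. This is possible because $c^1\cdot(0,1)\ne0$, and at $\bar\pi$ it produces $U_-$. The first two columns of the residual do not change. Hence $v_\pi$ is also fixed by $T_-^\pi$. ∎

Write $v=v_\pi+(z^1,z^2)$, and put
$$d=\tfrac12(z^1-z^2)=(x,y),\qquad\xi=x/y,\qquad\sigma=\operatorname{sign}\Delta(v).$$
For a small $\eta>0$, call $(\pi,v)$ *admissible* if
$$\|\pi-\bar\pi\|<\eta,\qquad 0<y<\eta,\qquad\|z^1+z^2\|_\infty<y,$$
$$|\xi|<0.05,\qquad\Delta(v)\ne0,\qquad\sigma\xi>-0.004 .$$
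These conditions define an open set. Primes below refer to $v'=T_\sigma^\pi(v)$.

**Lemma 9.** *If $\eta$ is small enough and $(\pi,v)$ is admissible, then*
$$0<y'\le0.9y,\qquad0.005\le\sigma(\xi-\xi')\le0.045.\tag{8}$$
*If also $\Delta(v')\ne0$, then $(\pi,v')$ is admissible.*

*Proof.* We first compute the linearization at $(\bar\pi,\bar v)$. Let $u^i$ be the rows of $U_\sigma$, and let $\alpha_i$ be the increment of the first coordinate of $u^i$. The equation $g_{i1}=g_{i2}$ gives $\alpha_i=-u^i\cdot d$. The column systems become
$$u^i\cdot(z'^1-d)=w^1\cdot z'^1,\qquad u^i\cdot(z'^2+d)=w^2\cdot z'^2\qquad(i=1,2).$$
Put $h=(\sigma/10,1)$. Then $u^1\cdot h=u^2\cdot h=N-1$, where $N=8$ for $\sigma=+1$ and $N=5$ for $\sigma=-1$. The solution is
$$z'^1=d-\frac{y-x}{N-\sigma/10}\,h,\qquad z'^2=-d+\frac{y+x}{N+\sigma/10}\,h.$$
To first order, $\Delta$ is the second coordinate of $z^1+z^2$. So the linearization is
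$$d'=d-\nu h,\qquad\nu=\frac{Ny-\sigma x/10}{N^2-1/100},\qquad z'^1+z'^2=\frac{2x'}N\,h,\qquad\Delta'=\frac{2x'}N.\tag{9}$$
For $y>0$ and $|\xi|\le0.05$, formulas (9) give $0.12y\le\nu\le0.21y$. Hence $0.79y\le y'\le0.88y$ and
$$\sigma(\xi-\xi')=\frac{\nu}{y-\nu}\,(0.1-\sigma\xi)\in[0.006,\,0.04].$$
In particular $|\xi'|\le0.09$, so $\|z'^1+z'^2\|_\infty\le y'/2$.

By Lemma 8, the true values of $z'$ and $\Delta'$ are smooth functions of $(\pi,z)$ that vanish at $z=0$. Admissible points satisfy $\|z\|_\infty\le2y$. So the true values differ from (9) by $o(1)\,y$ as $\eta\to0$, uniformly over admissible points. For small $\eta$ we obtain (8), the bound $\|z'^1+z'^2\|_\infty<y'$, and
$$|N\Delta'/2-x'|<0.004\,y'.\tag{10}$$

From $-0.004<\sigma\xi<0.05$ and (8) we get $-0.049<\sigma\xi'<0.045$. If $\Delta'\ne0$, then (10) gives $\sigma'\xi'>-0.004$. So $(\pi,v')$ is admissible. ∎

**Proof of Theorem 5.** Take $\eta$ small enough for Lemmas 7–9. Consider first $A=\bar A$ and
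$$V^{(0)}=\mathsf V\big((1,3\epsilon),(-1,-2\epsilon)\big)$$
with small $\epsilon>0$. Here $\pi=\bar\pi$, $d=(0,5\epsilon/2)$, $z^1+z^2=(0,\epsilon)$ and $\Delta=\epsilon$, so this point is admissible. By (8), $\xi'\le-0.005$, and then $\Delta'<0$ by (10). Hence the state $(\pi,v)$ after the first iteration is admissible. By continuity, the same holds for all $(A,V^{(0)})$ in an open neighbourhood $\mathcal O$ of this pair, which we choose so that $\Delta(V^{(0)})>0$ and $\operatorname{rank}A>2$.

For data in $\mathcal O$, Lemmas 7 and 9 show that $\pi$ is constant from then on, and that the states remain admissible until some $\Delta(V^{(t)})$ vanishes. We show that this happens only on a null set.

For a word $\sigma_1,\dots,\sigma_t$, the composition $\Delta\circ T_{\sigma_t}\circ\dots\circ T_{\sigma_1}$ is a rational function of $(A,V)$, defined near $(\bar A,\bar V)$. By (9), its differential in $v$ at that point is a non-zero multiple of the first coordinate of the image of $d$ under $t$ maps of the form $d\mapsto d-\nu h$. Each of these maps is invertible: a kernel vector would be a multiple of $h$, whereas $d=h$ gives $\nu=(N-0.01)/(N^2-0.01)\ne1$. So the rational function is not identically zero, and its zero set is null. There are countably many words, and we remove all these sets from $\mathcal O$.

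For the remaining data the run is correct and all states with $t\ge1$ are admissible. By (8), $y$ tends to zero, so $V^{(t)}$ converges to a matrix $V_\infty$ near $\bar V$ whose first two rows are $v_\pi$. Its only vanishing $2\times2$ minor is $\Delta$.

If $\sigma$ were eventually constant, (8) would move $\xi$ by at least $0.005$ in the same direction at every step. This contradicts $|\xi|<0.05$. So both signs occur infinitely often, and the limit points of $U^{(t)}$ are $\phi_+(A,V_\infty)$ and $\phi_-(A,V_\infty)$. They are close to $U_+$ and $U_-$, hence distinct and Chebyshev. Since $V_\infty$ has rank 2, their products with $V_\infty^T$ are distinct as well. Thus $U^{(t)}(V^{(t)})^T$ does not converge. ∎
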